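# Sharp convergence exponents and logarithmic lower bounds for wavelet-sparse regularization of out-of-focus blur on a square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the test problem of Bredies and Zhariy: an image on the unit square, extended by zero, is averaged over discs of radius $R<1/2$ and observed on the same square. The source condition bounds the $\ell_p$-norm of the weighted wavelet coefficients $2^{\zeta|\lambda|}x_\lambda$, where $1\le p\le2$ and $\zeta>0$. The norm equivalence behind the standard convergence rates fails for this operator. If the wavelet norm is a Besov norm, no method has a worst-case error of smaller order than $|\log\delta|^{-\zeta}$.

For the Haar basis, a Hölder rate is possible if and only if $t=\zeta-2+2/p$ is positive. The optimal exponent is then $t/(t+5/2)$ for every $R<1/2$. The inexact discrepancy principle attains it, and our lower bound matches up to one logarithmic factor. We also prove a Hölder rate for the unweighted Haar $\ell_1$-penalty when the coefficient tails of the solution decay geometrically with the level.

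AMS classification scheme numbers: 65J20, 65J22, 65T60.

Keywords: sparse regularization, discrepancy principle, modulus of continuity, out-of-focus blur, Haar basis, aliasing.

## 1. Introduction

Let $A$ be a bounded linear operator acting on the wavelet coefficients of an image. Suppose that $x^\dagger$ is to be recovered from data with $\|Ax^\dagger-y^\delta\|\le\delta$. Sparse regularization does this by minimizing

$$T_\alpha^\delta(x)=\tfrac12\|Ax-y^\delta\|^2+\alpha\phi(x),\qquad \phi(x)=\|x\|_{\zeta,p}^p=\sum_\lambda2^{\zeta p|\lambda|}|x_\lambda|^p, \tag{1}$$

where $|\lambda|$ is the level of the index $\lambda$. Bredies and Zhariy [1] showed how to select $\alpha$ while the minimization is running, and when to stop. On bounded sets of $\phi$, their method has the optimal error $\delta^{\zeta/(\zeta+\eta)}$, provided that

$$\|Ax\|^2\sim\sum_\lambda2^{-2\eta|\lambda|}x_\lambda^2 \tag{2}$$

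for some $\eta>0$. They test the method on an out-of-focus blur on a square, with an $\ell_1$-penalty on Haar coefficients. They observe a power law for the error and attribute it to this theorem.

In this paper we determine how far the theorem extends to that example. The Fourier transform of the blur kernel has an envelope of order $|\xi|^{-3/2}$, which suggests $\eta=3/2$. In fact, (2) fails for every $\eta$, and the existence of a Hölder rate depends on the basis. With $t=\zeta-2+2/p$, the best worst-case error over all methods satisfies the following bounds for blur radii $R<1/2$, $1\le p\le2$ and $\zeta>0$.

| Basis | Lower bound | Upper bound |
|---|---|---|
| $\Vert\cdot\Vert_{\zeta,p}$ is a Besov norm | $\lvert\log\delta\rvert^{-\zeta}$ | none claimed |
| Haar, $t<0$ | $\lvert\log\delta\rvert^{-\zeta}$ | none claimed |
| Haar, $t=0$ | $\lvert\log\delta\rvert^{-\zeta-1/p}$ | none claimed |
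| Haar, $t>0$ | $\delta^{t/(t+5/2)}\lvert\log\delta\rvert^{-1}$ | $\delta^{t/(t+5/2)}$ |

For $p=1$, the Haar exponent is thus $\zeta/(\zeta+5/2)$ for all $\zeta>0$. Note that the source set changes with the basis. For $t>0$, the Haar space contains all pixel images on dyadic grids, but it is not a Besov space.

Let us place this among earlier results. Rates under (2) go back to [2]. Later work on Besov penalties [3, 4] and on subsampled problems [5, 6] also obtains explicit rates from two-sided smoothing or quasi-diagonalization conditions. Abstract $\ell_1$-rates without (2) are given in [7, 8]. There, the rate function depends on constants that remain to be estimated for the operator at hand. We use the argument of [7] in Section 6.

The principle that invisible singularities cause instability is well known from limited-data tomography [9] and is developed in general in [10]. Cancellation of singularities for circles of fixed radius was studied in [11]. Our logarithmic bounds are explicit instances of these ideas. Maretzke [12] obtains stability down to a finite resolution for a different truncated convolution, the Fresnel propagator. The periodic structure of the Fourier transform of a pixel image is classical in sampling theory, see for instance [13]. To our knowledge, the Hölder estimate for the truncated disc blur, its exponent and the threshold $t=0$ are new.

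Section 2 fixes the setting. The rest of the argument has two parts.

### Upper Bounds

The Fourier transform of a horizontal derivative of a pixel image is periodic in $\xi_1$. A frequency that is missing from the data can therefore be read off from its periodic copies, called aliases. There are two obstacles: the symbol of the blur has infinitely many zero circles, and horizontal rays graze two sides of the square. In Section 3 we choose pairs of aliases that overcome both.

### Lower Bounds

In Section 4 we construct smooth images whose blur is exponentially small on the square. Projecting them onto a pixel grid of width $2^{-j}$ produces data of size about $2^{-5j/2}$.

Section 5 combines the two parts. Section 6 treats the unweighted penalty, and Section 7 lists what remains open.

## 2. Basic Assumptions

Functions on $\Omega=(0,1)^2$, including the data, are extended by zero. Images are real-valued. An unlabelled norm is that of $L_2$ or $\ell_2$. We use $\hat f(\xi)=\int f(z)e^{-iz\cdot\xi}\,dz$, so that $\|\hat f\|=2\pi\|f\|$, and write $\theta(D)$ for the Fourier multiplier with symbol $\theta$. Constants in $\lesssim$ and $\sim$ may depend on fixed parameters such as $R,p,\zeta$, but not on the image, the level or $\delta$.

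**Assumption 2.1.** *Let $0<R<1/2$ and*

$$k=(\pi R^2)^{-1}1_{\{|z|<R\}},\qquad Ku=(k*u)|_\Omega .$$

*The forward operator is $A=KB$, where $Bx=\sum_\lambda x_\lambda\psi_\lambda$ for an orthonormal wavelet basis of $L_2(\Omega)$.*

Except in Section 6, we take $1\le p\le2$ and $\zeta>0$, and set

$$s=\zeta-1+2/p>0,\qquad t=s-1 .$$

We consider two kinds of bases.

- **(S)** The basis satisfies $\|B^{-1}u\|_{\zeta,p}\lesssim\|u\|_{B^s_{p,p}(\mathbb R^2)}$ for $u\in C_c^\infty(\Omega)$.
- **(H)** The basis is the Haar basis. It consists of the constant function, assigned to level $0$, and three wavelets of level $i$ on each dyadic square of side $2^{-i}$.

Condition (S) is one half of the Besov characterization assumed in [1, Example 5.6]. It holds for boundary-adapted Daubechies bases [14] of sufficiently high order.

The modulus of continuity is

$$M(\delta)=\sup\{\|x\|:\ \|Ax\|\le\delta,\ \|x\|_{\zeta,p}\le1\}.$$

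Every reconstruction method has worst-case error at least $M(\delta)$ on $\{\phi\le1\}$, because both $x$ and $-x$ are compatible with $y^\delta=0$.

The method of [1] has parameters $\tau>1$, $\sigma>0$ and a reduction factor $0<\kappa<1$ for $\alpha$. It returns $x(\delta)=0$ if $\|y^\delta\|^2\le\tau\delta^2$. Otherwise, by [1, (5), (27)], its output $(x(\delta),\alpha)$ satisfies

$$\|Ax(\delta)-y^\delta\|^2\le(1+\sigma)\tau\delta^2,\qquad T^\delta_\alpha(x(\delta))-\min T^\delta_\alpha\le\tfrac12(1+\sigma)\tau\delta^2 .$$

Moreover, by [1, Lemma 4.8], there are $\alpha'\in[\alpha,\alpha/\kappa]$ and a minimizer $x'$ of $T_{\alpha'}^\delta$ with

$$\tau\delta^2\le\|Ax'-y^\delta\|^2\le(1+\sigma)\tau\delta^2 .$$

We only need the following consequence, which is essentially the argument of [1, Proposition 5.8]. It also holds for $\zeta=0$.

**Lemma 2.2.** *Let $\phi(x^\dagger)<\infty$. There is an $x'$ with $\phi(x')<\infty$ such that*

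$$\|A(x(\delta)-x^\dagger)\|+\|A(x'-x^\dagger)\|\le C\delta,\qquad \phi(x(\delta))-\phi(x^\dagger)\le C\big(\phi(x^\dagger)-\phi(x')\big).$$

*In particular, the worst-case error of the method on $\{\phi\le1\}$ is $O(M(\delta))$.*

*Proof.* If $\|y^\delta\|^2\le\tau\delta^2$, take $x'=0$. Otherwise the first inequality is immediate. Comparing both Tikhonov functionals with their values at $x^\dagger$ gives

$$\alpha\big(\phi(x(\delta))-\phi(x^\dagger)\big)\le C\delta^2,\qquad \tfrac12(\tau-1)\delta^2\le\alpha'\big(\phi(x^\dagger)-\phi(x')\big).$$

Since $\alpha'\le\alpha/\kappa$, the second inequality follows. If $\phi(x^\dagger)\le1$, a fixed multiple of $x(\delta)-x^\dagger$ is therefore admissible in the definition of $M(\delta)$. ∎

The symbol of the blur is $\hat k(\xi)=2J_1(R|\xi|)/(R|\xi|)$. The modulus and phase expansions of Bessel functions [15, §§10.17, 10.18] give, for large $|\xi|$,

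$$\hat k=a\cos\Phi,\qquad a(\xi)\sim|\xi|^{-3/2},\qquad \Phi(\xi)=R|\xi|-\tfrac{3\pi}4+\Psi(\xi). \tag{3}$$

Here $a$ and $\Psi$ are real and smooth, with $|\partial^\beta a|\le C_\beta|\xi|^{-3/2-|\beta|}$ and $|\partial^\beta\Psi|\le C_\beta|\xi|^{-1-|\beta|}$.

**Definition 2.3.** *On an axis-parallel rectangle with sides comparable to $r_1\ge r_2\ge1$, the scaled derivatives are $(r_1\partial_1)^{\beta_1}(r_2\partial_2)^{\beta_2}$. A smooth function is adapted to the rectangle if it is supported there and its scaled derivatives of each order, including order zero, are bounded uniformly in the parameters.*

Integration by parts shows that the inverse Fourier transform of an adapted function satisfies, for every $L$,

$$|\check\theta(z)|\le C_L\,r_1r_2(1+r_1|z_1|+r_2|z_2|)^{-L}. \tag{4}$$

Hence $\|\check\theta\|_{L_1}\lesssim1$ and $\|\check\theta\|_{L_1(|z|\ge d)}\le C_L(r_2d)^{-L}$.

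Let $V_j\subset L_2(\Omega)$ consist of the functions that are constant on dyadic squares of side $2^{-j}$, and let $P_j$ be the orthogonal projection onto $V_j$. For $j\ge1$, this space is spanned by the Haar functions with $|\lambda|<j$.

**Lemma 2.4.** *Let $v$ have compact support and be constant on the cells of the grid $2^{-j}\mathbb Z^2$. Then $\xi_1\hat v(\xi)$ has period $\Lambda=2\pi2^j$ in $\xi_1$, and for $\Xi>0$*

$$\|\hat v\|_{L_2(|\xi|_\infty>\Xi)}\lesssim(2^j/\Xi)^{1/2}\|v\|. \tag{5}$$

*Proof.* The measure $\partial_1v$ is carried by the lines $z_1\in2^{-j}\mathbb Z$, on which $e^{-i\Lambda z_1}=1$. This proves periodicity. Consequently $|\hat v(\xi+n\Lambda e_1)|\le|\hat v(\xi)|/|n|$ for $|\xi_1|\le\Lambda/2$ and $n\ne0$. For $\Xi>\Lambda$, sum the squares over $|n|\ge\Xi/(2\Lambda)$ and argue likewise in $\xi_2$. For $\Xi\le\Lambda$, (5) is trivial. ∎

## 3. Aliasing Estimates

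Throughout this section we assume (H) and let $u=Bx$ with $x\in\ell_1$. For $j\ge1$, define the tails

$$S_j=\sum_{|\lambda|\ge j}|x_\lambda|,\qquad \tilde S_j=\sum_{|\lambda|\ge j}2^{j-|\lambda|}|x_\lambda|\le S_j .$$

The measure $\partial_1\psi_\lambda$ has total variation at most $4$, and $\|\psi_\lambda\|_{L_1}=2^{-|\lambda|}$. Thus

$$\|\partial_1(u-P_ju)\|_{\rm TV}\le4S_j,\qquad 2^j\|u-P_ju\|_{L_1}\le\tilde S_j. \tag{6}$$

With a level $j$ we associate

$$\Lambda=2\pi2^j,\qquad r=\Lambda^{1/2},\qquad d=\Lambda^{1/200}/r .$$

Fix an even $\vartheta\in C_c^\infty(-1,1)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-\frac12,\frac12]$. For integers $m$, put

$$\theta_m(\xi)=\vartheta(2\xi_1/\Lambda)\,\vartheta(\xi_2/r-m).$$

This function is adapted to $Q_m=\{|\xi_1|\le\Lambda/2,\ |\xi_2-mr|\le r\}$, with $(r_1,r_2)=(\Lambda,r)$. For integers $n\ne0$, write

$$\xi^n=\xi+n\Lambda e_1,\qquad \Phi_n(\xi)=\operatorname{sgn}(n)\,\Phi(\xi^n).$$

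We first find two aliases at which $\hat k$ cannot vanish simultaneously. The vector $b$ in the next lemma will be the displacement from a point of the image to the data used for it.

**Lemma 3.1.** *Let $j$ be large, and let $m=0$ or $\Lambda^{1/40}\le m\le r/2$. There are integers $n_1,n_2$ with $|n_1|\sim|n_2|\sim(1+m)^{3/4}$ and a vector $b\in\mathbb R^2$ such that:*

(i) *$|\sin(\Phi_{n_2}-\Phi_{n_1})|\ge1/4$ on $Q_m$;*

(ii) *for $n\in\{n_1,n_2\}$, all scaled derivatives of positive order of $\Phi_n-b\cdot\xi$ are uniformly bounded on $Q_m$;*

(iii) *$b=(R,0)$ if $m=0$, while $R/2\le b_1\le R$ and $2d\le b_2\le1/4$ otherwise.*

*Proof.* Write $\xi=(\Lambda\xi_1',\,r(m+\xi_2'))$, so that scaled derivatives are derivatives in $\xi'$. Set

$$h(\mu,v)=\Lambda\Big(\sqrt{\mu^2+v^2/\Lambda}-\mu\Big).$$

By (3), on $Q_m$,

$$\Phi_n=R\xi_1+nR\Lambda+\operatorname{sgn}(n)\Big(Rh(|n+\xi'_1|,m+\xi_2')-\tfrac{3\pi}4\Big)+O(\Lambda^{-1}), \tag{7}$$

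and the remainder obeys the same bound after differentiation in $\xi'$. Since $h=\Lambda\mu\,H(v/(r\mu))$ with $H(w)=\sqrt{1+w^2}-1$, we have

$$|\partial_\mu^{\beta_1}\partial_v^{\beta_2}h|\le C_\beta\,\mu^{-1-\beta_1}(1+|v|)^{2-\beta_2}\qquad(\mu\ge\tfrac12,\ |v|\le r). \tag{8}$$

*The case $m=0$.* For $n>0$, (7) and (8) give

$$\sin(\Phi_n-\Phi_{-n})=\cos(2nR\Lambda)+O(n^{-1}+\Lambda^{-1}).$$

For every real $\gamma$, one of $|\cos\gamma|$ and $|\cos2\gamma|$ is at least $1/2$. Fix a large integer $n_0$. Then (i) holds for $(n_1,n_2)=(-n,n)$ with $n=n_0$ or $n=2n_0$. Property (ii) with $b=(R,0)$ follows from (7) and (8).

*The case $m\ge\Lambda^{1/40}$.* For $\mu\sim m^{3/4}$ and $|v-m|\le1$, all derivatives of $h$ of order at least two are $O(m^{-1/4})$ by (8). For integers $n\in[m^{3/4},2m^{3/4}]$ we therefore have, on $Q_m$,

$$\Phi_{n+1}-\Phi_n=\gamma_n+O(m^{-1/4}),\qquad \gamma_n=R\Lambda+R\big(h(n+1,m)-h(n,m)\big).$$

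The formula $\partial_\mu^2h=v^2(\mu^2+v^2/\Lambda)^{-3/2}$ shows that $\gamma_{n+1}-\gamma_n\sim m^{-1/4}$. So $\gamma_n$ increases in small steps, by a total amount of order $m^{1/2}$. Some $\gamma_n$ thus lies within $O(m^{-1/4})$ of $\pi/2+\pi\mathbb Z$, which gives (i) for $(n_1,n_2)=(n,n+1)$.

Let $b$ be the gradient of $R|\xi^n|$ at the centre of $Q_m$, that is,

$$b=R\,\frac{(n\Lambda,mr)}{|(n\Lambda,mr)|}.$$

The bound on the derivatives of $h$ of order at least two gives (ii) for both $n$ and $n+1$. Finally, $b_2\sim m^{1/4}/r$, so that $\Lambda^{1/160}/r\lesssim b_2\lesssim r^{-3/4}$. This proves (iii) for large $j$. ∎

We now recover a frequency strip of $\partial_1u$ from the data inside $\Omega$. Let

$$Z_m=\{\xi:\ \big||\xi_2|-mr\big|\le r\}.$$

Let $\chi_0$ be the indicator of $\{z:|z_2|>d,\ |z_2-1|>d\}$, and let $\chi_m=1$ for $m>0$.

**Proposition 3.2.** *For $j$ and $m$ as in Lemma 3.1, there is a decomposition $\chi_m\,\theta_m(D)\partial_1u=G+E$ on $\mathbb R^2$ with*

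$$\|G\|\lesssim(1+m)^{15/8}\Lambda^{5/2}\|\widehat{Ku}\|_{L_2(Z_m)}+\Lambda^{-1}\|u\|,\qquad \|E\|_{L_1}\lesssim S_j .$$

*For $m=0$, one has $\|E\|_{L_1}\lesssim\tilde S_j$.*

*Proof.* On $Q_m$, define

$$c_{n_1}=\frac{e^{i\Phi_{n_2}}}{i\sin(\Phi_{n_2}-\Phi_{n_1})},\qquad c_{n_2}=\frac{-e^{i\Phi_{n_1}}}{i\sin(\Phi_{n_2}-\Phi_{n_1})}.$$

Then $\sum_nc_n\cos\Phi_n=1$, where $n$ runs over $\{n_1,n_2\}$. Put $f=\partial_1u$, and let $g=k*u$ on the whole plane. By (3),

$$\theta_m\hat f(\xi)=\sum_n\theta_mc_n\frac{i\xi^n_1}{a(\xi^n)}\,\hat g(\xi^n)+\sum_n\theta_mc_n\cos\Phi_n\,\big[\hat f(\xi)-\hat f(\xi^n)\big]. \tag{9}$$

*The second sum.* By Lemma 3.1, each $\theta_mc_n\cos\Phi_n$ is an adapted function plus $e^{2ib\cdot\xi}$ times an adapted function. Its convolution kernel is thus bounded in $L_1$. By Lemma 2.4, the bracket does not change if $u$ is replaced by $w=u-P_ju$. Hence, by (6), the second sum is the Fourier transform of a function with $L_1$-norm $O(S_j)$.

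If $m=0$, write the bracket as $i\xi_1\hat w(\xi)-i\xi_1^n\hat w(\xi^n)$. Since $n$ is now bounded, multiplication by $\xi_1/\Lambda$ or $\xi^n_1/\Lambda$ preserves adaptedness. This improves the bound to $O(\Lambda\|w\|_{L_1})=O(\tilde S_j)$.

*The first sum.* Its inverse transform has the form

$$\sum_n(|n|\Lambda)^{5/2}\int\check\omega_n(z+b-z')\,e^{-in\Lambda z_1'}g(z')\,dz'$$

with $\omega_n$ adapted to $Q_m$. Split $g=Ku+1_{\mathbb R^2\setminus\Omega}\,g$. By Plancherel's theorem, the contribution of $Ku$ is bounded by the first term in the claimed estimate for $G$.

To treat the unobserved part, let

$$U=(-d,\tfrac12)\times(d,\tfrac12)\quad\text{if }m=0,\qquad U=(-d,\tfrac12)^2\quad\text{if }m>0 .$$

By Lemma 3.1(iii) and $R<1/2$, the set $U+b$ has distance at least $d$ from $\mathbb R^2\setminus\Omega$. Now $rd=\Lambda^{1/200}$ and $\|g\|\le\|u\|$. So (4), with $L$ large, and Young's inequality bound the unobserved contribution in $L_2(U)$ by $C\Lambda^{-1}\|u\|$. This proves the decomposition on $U$.

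*The rest of the plane.* The reflections $z_1\mapsto1-z_1$ and $z_2\mapsto1-z_2$ commute with $K$ and preserve $S_j$, $\tilde S_j$ and $\|\widehat{Ku}\|_{L_2(Z_m)}$. The first leaves $\theta_m$ unchanged. The second replaces it by $\theta_{-m}$, and $\theta_{-m}(D)f=\overline{\theta_m(D)f}$ because $f$ is real. The decomposition therefore also holds on the three mirror images of $U$.

Up to a null set, these four rectangles cover $\{\chi_m=1\}\cap(-d,1+d)^2$. Outside $(-d,1+d)^2$, estimate (4) shows directly that $\theta_m(D)\partial_1u$ has $L_2$-norm $O(\Lambda^{-1}\|u\|)$. Patching the pieces together completes the proof. ∎

Summing over the strips gives the stability estimate on which the Hölder rates rest.

**Theorem 3.3.** *Let Assumption 2.1 and (H) hold, and let $t>0$. There is a constant $C=C(R,t)$ such that, for all $x\in\ell_1$ and $j\ge1$,*

$$\|x\|\le C\Big(2^{5j/2}\|Ax\|+\sup_{i\ge j}2^{t(i-j)}S_i\Big). \tag{10}$$

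*Proof.* Denote the supremum by $S$. It is non-increasing in $j$, so it suffices to consider large $j$. Put $J=\lceil1.01j\rceil$. Below, $o(1)$ refers to $j\to\infty$, uniformly in $u$.

*Step 1: very low and very high frequencies.* Since $|\hat u|\le\|u\|$, we have

$$\|\hat u\|_{L_2(|\xi|_\infty\le1)}\le2\|u\|.$$

Applying (5) to $P_ju$ and using $\|u-P_ju\|\le S_j$ gives

$$\|\hat u\|_{L_2(|\xi|_\infty>2^J)}\le2\pi S+o(1)\|u\| .$$

By symmetry between the coordinates, it remains to estimate $\hat u$ on

$$\Gamma=\{1<|\xi_1|\le2^J,\ |\xi_2|\le|\xi_1|\}.$$

*Step 2: the part of $\Gamma$ with $|\xi_2|>2^{0.54j}$.* As $u$ is real, we may assume $\xi_2>0$. We apply Proposition 3.2 at level $J$, so that $\Lambda\sim2^{1.01j}$. The region is covered by the strips $|\xi_2/r-m|\le1/2$ with $2^{0.035j}\lesssim m\le r/2$. These $m$ exceed $\Lambda^{1/40}$.

On the intersection of such a strip with $\Gamma$, we have $\theta_m=1$, $|\xi_1|\ge mr/2$ and

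$$|\hat u|\le\big(|\hat G|+\|E\|_{L_1}\big)/|\xi_1|.$$

The integral of $|\hat u|^2$ over it is thus at most a constant times $(mr)^{-2}\|G\|^2+m^{-1}S_J^2$. Moreover,

$$(mr)^{-1}m^{15/8}\Lambda^{5/2}=m^{7/8}\Lambda^2\le\Lambda^{39/16}\lesssim2^{5j/2}.$$

The sets $Z_m$ have bounded overlap, and $\sum m^{-1}\lesssim j$. The $L_2$-norm of $\hat u$ on this region is therefore at most

$$C2^{5j/2}\|Ku\|+C\sqrt j\,S_J+o(1)\|u\|.$$

Here $\sqrt j\,S_J\le\sqrt j\,2^{-tj/100}S\lesssim S$.

*Step 3: the rest of $\Gamma$.* It is covered by the sets

$$\Gamma_l=\{2^{l-1}<|\xi_1|\le2^l,\ |\xi_2|\le\Xi_l\},\qquad \Xi_l=\min\{2^l,2^{0.54j}\},\qquad1\le l\le J.$$

For $\Gamma_l$ we use Proposition 3.2 with $m=0$ at level $i=j+\lceil l/4\rceil\ge l$. At this level, $d\sim2^{-0.495(j+l/4)}$. The expression $\min\{l,0.54j\}-0.495(j+l/4)$ is largest at $l=0.54j$, which gives

$$\Xi_l\,d\lesssim2^{-j/50}.$$

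In particular $\Xi_l\le r/2$, so $\theta_0=1$ on $\Gamma_l$.

Let $v=\theta_0(D)u$. Since $\chi_0$ depends only on $z_2$, on $\Gamma_l$ we have

$$\hat u=\frac{\hat G+\hat E}{i\xi_1}+\widehat{(1-\chi_0)v}.$$

Plancherel's theorem in $z_1$ and the Cauchy–Schwarz inequality in $z_2$ bound the last term in $L_2(\Gamma_l)$ by $C(\Xi_ld)^{1/2}\|u\|$. As $\Gamma_l$ has area $O(4^l)$, we obtain

$$\begin{aligned}\|\hat u\|_{L_2(\Gamma_l)}&\lesssim2^{-l}2^{5i/2}\|Ku\|+S_i+2^{-j/100}\|u\|\\&\lesssim2^{-3l/8}2^{5j/2}\|Ku\|+2^{-tl/4}S+2^{-j/100}\|u\|.\end{aligned}$$

Summing over $l\le J$ and adding Steps 1 and 2 yields

$$2\pi\|u\|\le(2+o(1))\|u\|+C\big(2^{5j/2}\|Ku\|+S\big).$$

For large $j$, the first term on the right can be absorbed on the left. ∎

## 4. Almost Invisible Images

An oscillation at $z^0$ in direction $\omega$ appears in the blurred image at $z^0\pm R\omega$. Near a corner, both points can lie outside $\Omega$. The next lemma makes this quantitative.

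**Lemma 4.1.** *There are a neighbourhood $\Omega'$ of $\overline\Omega$, a constant $c>0$ and, for large $N$, real functions $u_N\in C_c^\infty(\Omega)$ with*

$$\|u_N\|\sim1,\qquad\|\partial^\beta u_N\|_{L_p}\le C_\beta N^{|\beta|+1-2/p}\quad(1\le p\le2),\qquad\sup_{\Omega'}|k*u_N|\lesssim e^{-cN}.$$

*Proof.* Let $z^0=(R/4,R/4)$. Each of the points $z^0\pm R(1,-1)/\sqrt2$ has a negative coordinate. We can therefore choose a compact neighbourhood $\Omega'$ of $\overline\Omega$ and a small closed disc $\mathcal D$ around $(1,-1)/\sqrt2$ such that

$$z^0\pm R\omega/|\omega|\notin\Omega'\qquad(\omega\in\mathcal D). \tag{11}$$

Put $g_\omega(z)=e^{-N|z|^2+2iN\omega\cdot z}$. We claim that $|k*g_\omega(z)|\lesssim e^{-cN}$ for $z\in\Omega'-z^0$ and $\omega\in\mathcal D$.

The mean of $g_\omega(z-z')$ over the circle $|z'|=\rho$ has modulus

$$e^{-N(\rho^2+|z|^2)}\,|I_0(2N\rho w)|,\qquad w^2=(z-i\omega)\cdot(z-i\omega),\quad\operatorname{Re}w\ge0,$$

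where $I_0$ is the modified Bessel function. Since $|I_0(2N\rho w)|\le e^{2N\rho\operatorname{Re}w}$, this is at most $e^{-NF}$ with

$$F=(\rho-|z|)^2+2\rho\,(|z|-\operatorname{Re}w).$$

Now

$$2(\operatorname{Re}w)^2=|z|^2-|\omega|^2+\sqrt{(|z|^2-|\omega|^2)^2+4(z\cdot\omega)^2}\le2|z|^2,$$

with equality only if $z$ is a multiple of $\omega$. On the set where $(\rho-R)(|z|-R)\le0$, the equation $F=0$ would thus force $z=\pm R\omega/|\omega|$, contrary to (11). By compactness and the growth in $\rho$, we get $F\ge c(1+\rho^2)$ on this set.

If $|z|\ge R$, integrating over $\rho\le R$ proves the claim. If $|z|<R$, we integrate over $\rho\ge R$ instead and use $\int g_\omega=(\pi/N)e^{-N|\omega|^2}$.

Choose a nonzero real $\mu\in C_c^\infty(\mathcal D)$ and set $f(z)=\int\mu(\omega)\cos(2\omega\cdot z)\,d\omega$. This is a nonzero real Schwartz function. By the claim,

$$Nf(N(z-z^0))\,e^{-N|z-z^0|^2}$$

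has an exponentially small blur on $\Omega'$. Let $u_N$ be its product with a fixed cutoff in $C_c^\infty(\Omega)$ that equals one near $z^0$. The cutoff changes the function by an exponentially small amount in the supremum norm. The rescaled functions $N^{-1}u_N(z^0+\cdot/N)$ are bounded in the Schwartz space and converge to $f$, which gives the norm estimates. ∎

The next lemma measures what happens when such an image is replaced by its pixel averages.

**Lemma 4.2.** *Assume (H), and let $\Omega'$ be a neighbourhood of $\overline\Omega$. For $u\in C_c^\infty(\Omega)$ and $x=B^{-1}u$,*

$$2^{\zeta i}\Big(\sum_{|\lambda|=i}|x_\lambda|^p\Big)^{1/p}\lesssim\min\big\{2^{si}\|u\|_{L_p},\ 2^{ti}\|\nabla u\|_{L_p}\big\}. \tag{12}$$

*Moreover, for all $j$ beyond a threshold depending only on $\Omega'$,*

$$\|KP_ju\|\lesssim\sup_{\Omega'}|k*u|+2^{-5j/2}\|u\|_{H^1}+2^{-3j}\|u\|_{H^3}. \tag{13}$$

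*Proof.* A Haar function of level $i$ has norm $2^{i(2/p-1)}$ in the dual of $L_p$. Hölder's inequality gives the first bound in (12), and Poincaré's inequality on each dyadic square gives the second. For the constant basis function, use $\|u\|_{L_p}\lesssim\|\nabla u\|_{L_p}$, which holds by compact support.

Let $\Pi$ be the indicator of the centred square of side $2^{-j}$, normalized to have integral one. Poisson summation gives

$$\widehat{P_ju}(\xi)=\hat\Pi(\xi)\sum_{n\in\mathbb Z^2}(-1)^{n_1+n_2}(\hat\Pi\hat u)(\xi-\Lambda n).$$

The term $n=0$ corresponds to $\Pi*\Pi*u$. On $\Omega$, its blur is bounded by $\sup_{\Omega'}|k*u|$.

For $n\ne0$, write $\xi=\Lambda n+\xi'$. If $|\xi'|\le\Lambda|n|_\infty/2$, then $|\hat k(\xi)|\lesssim(\Lambda|n|)^{-3/2}$. In the same range, the sinc factor of $\hat\Pi$ in the direction of the largest component of $n$ gives $|\hat\Pi(\xi)|\lesssim|\xi'|/(\Lambda|n|)$. For the remaining $\xi'$ we use $|\hat k\hat\Pi|\le1$. In both cases,

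$$|\hat k\hat\Pi|(\xi)\lesssim(\Lambda|n|)^{-5/2}|\xi'|+(\Lambda|n|)^{-3}|\xi'|^3 .$$

Multiply by $|\hat u(\xi')|$ and take $L_2$-norms. The resulting series over $n\in\mathbb Z^2\setminus\{0\}$ converges, and (13) follows. ∎

Let $v_j=P_ju_N$ with $N=C_0j$, where $C_0$ is so large that $e^{-cN}\le2^{-3j}$. Poincaré's inequality gives $\|u_N-v_j\|\lesssim j2^{-j}$. Together with (13), this shows that for large $j$

$$\|v_j\|\sim1,\qquad\|Kv_j\|\lesssim j\,2^{-5j/2}. \tag{14}$$

**Remark 4.3.** In the Haar basis, (2) fails for every $\eta>0$. Indeed, $\|P_iu_N\|\gtrsim1$ when $2^i$ is a sufficiently large multiple of $N$. For $x=B^{-1}u_N$, the right-hand side of (2) is therefore at least of order $N^{-2\eta}$, while the left-hand side is exponentially small.

## 5. Convergence Rates

We can now prove the main result.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $1\le p\le2$, $\zeta>0$ and $t=\zeta-2+2/p$. For small $\delta$, the following statements hold.*

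(i) *Under (H) with $t>0$,*

$$\frac{\delta^{t/(t+5/2)}}{|\log\delta|}\lesssim M(\delta)\lesssim\delta^{t/(t+5/2)}.$$

(ii) *Under (H) with $t=0$, $M(\delta)\gtrsim|\log\delta|^{-\zeta-1/p}$.*

(iii) *Under (H) with $t<0$, and under (S) for any $t$, $M(\delta)\gtrsim|\log\delta|^{-\zeta}$.*

*The lower bounds apply to the worst-case error of every reconstruction method on $\{\|x\|_{\zeta,p}\le1\}$. The upper bound in (i) holds for the method of [1] with penalty (1).*

*Proof.* (i) Let $\|x\|_{\zeta,p}\le1$ and $\|Ax\|\le\delta$. Level $l\ge1$ contains $3\cdot4^l$ indices, so Hölder's inequality gives

$$S_i\lesssim\sum_{l\ge i}4^{l(1-1/p)}2^{-\zeta l}\lesssim2^{-ti}.$$

Theorem 3.3 yields $\|x\|\lesssim2^{5j/2}\delta+2^{-tj}$. Choosing $2^{-(t+5/2)j}\sim\delta$ proves the upper bound.

For the lower bounds, insert $u_N$ into (12). The weighted norm of its coefficients on level $i$ is at most

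$$CN^\zeta\min\big\{(2^i/N)^s,\ (2^i/N)^t\big\}. \tag{15}$$

Let $t>0$, and put $\nu=t/(t+5/2)$ and $\gamma=\zeta-t\in[0,1]$. By (15), $\|B^{-1}v_j\|_{\zeta,p}\lesssim j^\gamma2^{tj}$. In view of (14), a multiple $x$ of $B^{-1}v_j$ satisfies

$$\|x\|_{\zeta,p}\le1,\qquad\|x\|\sim j^{-\gamma}2^{-tj},\qquad\|Ax\|\le j^{1-\gamma}2^{-(t+5/2)j}.$$

Take the smallest $j$ for which the last bound is at most $\delta$. Then $j\sim|\log\delta|$ and

$$\|x\|\gtrsim\delta^\nu j^{-\gamma-\nu(1-\gamma)}\ge\delta^\nu/j .$$

(ii) Now (15) gives $\|B^{-1}v_j\|_{\zeta,p}\lesssim j^{\zeta+1/p}$. Normalize $v_j$ accordingly, and use (14) with $j=\lceil\log_2(1/\delta)\rceil$.

(iii) In both cases $\|B^{-1}u_N\|_{\zeta,p}\lesssim N^\zeta$. Under (H) with $t<0$, this follows by summing (15). Under (S), it follows from Lemma 4.1 and the interpolation inequality

$$\|u\|_{B^s_{p,p}}\lesssim\|u\|_{L_p}^{1-s/l}\|u\|_{W^{l,p}}^{s/l}$$

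for an integer $l>s$. Normalize $u_N$ and take $N$ to be a large multiple of $|\log\delta|$.

The statements about reconstruction methods follow from Section 2. ∎

The exponent $5/2$ also describes the conditioning of the problem for pixel images, with data measured in $L_2(\Omega)$.

**Corollary 5.2.** *Under Assumption 2.1, for all $j\ge1$,*

$$2^{-5j/2}\lesssim\min_{v\in V_j,\ \|v\|=1}\|Kv\|\lesssim j\,2^{-5j/2}.$$

*Proof.* The tails in (10) vanish on $V_j$. The upper bound is (14). ∎

The images of Lemma 4.1 sit near a corner, so one might hope to improve the exponents by discarding the border of the reconstruction. For small radii, including $R=6.5/256$ as in [1], this does not help. The proof iterates the cancellation of singularities described in [11].

**Proposition 5.3.** *Let $R<(\sqrt2-1)/2$, and let $W\subset\Omega$ be an open neighbourhood of the centre. Define $M_W$ like $M$, but maximize $\|Bx\|_{L_2(W)}$. For every $\varepsilon>0$ and small $\delta$, we have $M_W(\delta)\gtrsim\delta^{t/(t+5/2)+\varepsilon}$ in case (i) of Theorem 5.1, and $M_W(\delta)\gtrsim\delta^\varepsilon$ in cases (ii) and (iii).*

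*Proof.* Let $z^0$ now denote the centre. The distance from $z^0$ to $\partial\Omega$ along a unit vector $\omega$ takes every value in $[1/2,1/\sqrt2]$. This interval is longer than $R$. We can therefore choose $\omega$ so that the distance lies in $(2nR,(2n+1)R)$ for an integer $n\ge0$.

Let $\theta$ be a fixed bump function, rescaled to the square of side $N^{1/2}$ around $N\omega$. Define $U_N$ by

$$\hat U_N=N^{-1/2}e^{-iz^0\cdot\xi}\,\theta\sum_{|l|\le n}(-1)^le^{2il\Phi}.$$

Multiplication by $\cos\Phi$ makes the sum telescope, so

$$\hat k\,\hat U_N=(-1)^nN^{-1/2}e^{-iz^0\cdot\xi}\,a\,\theta\cos((2n+1)\Phi).$$

By (3), $\theta e^{il\Phi}$ is $e^{ilR\omega\cdot\xi}$ times an adapted function for each fixed $l$. By (4), $U_N$ thus concentrates at the points $z^0+2lR\omega$, $|l|\le n$, which lie in $\Omega$. Likewise, $k*U_N$ concentrates at $z^0\pm(2n+1)R\omega$, which lie outside $\overline\Omega$. Away from these points, both functions decay faster than any power of $N$.

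Multiply $U_N$ by a fixed cutoff and take the real or imaginary part. This gives a real $u\in C_c^\infty(\Omega)$ such that, for a fixed neighbourhood $\Omega'$ of $\overline\Omega$ and all integers $L\ge0$,

$$\|u\|_{L_2(W)}\gtrsim1,\qquad\|u\|_{H^L}\le C_LN^L,\qquad\sup_{\Omega'}|k*u|\le C_LN^{-L}.$$

Under (S), we have $\|B^{-1}u\|_{\zeta,p}\lesssim N^l$ for an integer $l>s$. Taking $N=\delta^{-\varepsilon/l}$ proves the claim.

Under (H), take $N=2^{\varepsilon j}$, where we may assume $\varepsilon<1/4$. Put $t_+=\max\{t,0\}$. Poincaré's inequality and Lemma 4.2 give

$$\|P_ju\|_{L_2(W)}\gtrsim1,\qquad\|B^{-1}P_ju\|_{\zeta,p}\lesssim jN2^{t_+j},\qquad\|KP_ju\|\lesssim N2^{-5j/2}.$$

Normalize $P_ju$ and choose $2^{-(t_++5/2)j}\sim\delta$. ∎

## 6. The Unweighted Penalty

We finally consider $\phi(x)=\|x\|_1$ in the Haar basis. Theorem 5.1 does not cover this case, since the penalty gives no uniform decay of the tails of $x(\delta)$. We use the smaller error term $\tilde S_j$ of Proposition 3.2 instead, and select a favourable level $j$.

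**Proposition 6.1.** *Let Assumption 2.1 and (H) hold. There are $q,C>0$, depending only on $R$, such that for all $x\in\ell_1$ and $i\ge1$*

$$\sum_{|\lambda|<i}|x_\lambda|\le C2^{qi}\|Ax\|+\tfrac14\|x\|_1 . \tag{16}$$

*In particular, $A$ is injective on $\ell_1$.*

*Proof.* Let $u=Bx$, and apply Proposition 3.2 with $m=0$ at a large level $j$. Then $v=\chi_0\theta_0(D)u$ satisfies $\partial_1v=G+E$.

Two of the three wavelets on each dyadic square have mean zero in $z_1$. They can be written as $\psi_\lambda=\partial_1b_\lambda$, where $b_\lambda$ is supported in the same square and $|b_\lambda|\le1$. We include the constant basis function by replacing it with $1_\Omega-1_{\Omega+e_1}$. This leaves its pairing with $u$ unchanged and provides a bounded, compactly supported primitive. Summing over these indices with $|\lambda|<i$ gives

$$\sum|\langle v,\psi_\lambda\rangle|=\sum|\langle G+E,b_\lambda\rangle|\lesssim i\big(\|G\|+\|E\|_{L_1}\big).$$

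Since $\theta_0=1$ for $|\xi|_\infty\le r/2$, estimate (5) shows that for each such index

$$|\langle u-v,\psi_\lambda\rangle|\le\|u\|\big(\|\psi_\lambda-\theta_0(D)\psi_\lambda\|+\|(1-\chi_0)\psi_\lambda\|\big)\lesssim(2^id)^{1/2}\|u\| .$$

The third type of wavelet is treated by exchanging the coordinates. There are $4^i$ indices in total, and $d^{1/2}\lesssim2^{-j/5}$. Hence

$$\sum_{|\lambda|<i}|x_\lambda|\le C\big(i\,2^{5j/2}\|Ax\|+i\,\tilde S_j+2^{5i/2-j/5}\|x\|_1\big).$$

Now $\sum_{j\ge1}\tilde S_j\le2\|x\|_1$. For any positive integer $L$, some $j\in[Li,2Li)$ therefore satisfies $i\tilde S_j\le2\|x\|_1/L$. If $L=L(R)$ is large enough, the last two terms together contribute at most $\frac14\|x\|_1$. This proves (16) with $q=5L+1$. If $Ax=0$, letting $i\to\infty$ gives $x=0$. ∎

**Theorem 6.2.** *Let Assumption 2.1 and (H) hold. Suppose that $\sum_{|\lambda|\ge i}|x^\dagger_\lambda|=O(2^{-\zeta i})$ for some $\zeta>0$. Then the method of [1] with $\phi=\|\cdot\|_1$ satisfies*

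$$\|x(\delta)-x^\dagger\|_1=O\big(\delta^{\zeta/(\zeta+q)}\big),$$

*where $q=q(R)$ is the constant of Proposition 6.1.*

*Proof.* As in [7], the triangle inequality gives, for $x\in\ell_1$,

$$\|x-x^\dagger\|_1\le\|x\|_1-\|x^\dagger\|_1+2\sum_{|\lambda|<i}|x_\lambda-x_\lambda^\dagger|+2\sum_{|\lambda|\ge i}|x_\lambda^\dagger|.$$

Apply (16) to $x-x^\dagger$ and choose $2^{-(\zeta+q)i}\sim\delta$. Whenever $\|A(x-x^\dagger)\|\lesssim\delta$, we obtain

$$\tfrac12\|x-x^\dagger\|_1\le\phi(x)-\phi(x^\dagger)+C\delta^{\zeta/(\zeta+q)}. \tag{17}$$

For the element $x'$ of Lemma 2.2, this gives $\phi(x^\dagger)-\phi(x')\le C\delta^{\zeta/(\zeta+q)}$. By that lemma, $\phi(x(\delta))-\phi(x^\dagger)$ has an upper bound of the same order. Applying (17) to $x(\delta)$ finishes the proof. ∎

## 7. Conclusions

For out-of-focus blur on a square, the rate theory based on (2) does not apply, and its conclusion is false for Besov source sets. With Haar coefficients, Hölder rates exist exactly when $\zeta>2-2/p$. The method of [1] then has the optimal exponent, which corresponds to a loss of $5/2$ derivatives rather than $3/2$. These rates come from the aliases created by the jumps of the Haar functions.

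Three questions remain open here. We have not removed the logarithmic gap in Theorem 5.1(i). We have not decided whether $K$ is injective on all of $L_2(\Omega)$, so cases (ii) and (iii) are lower bounds only. Finally, Theorem 5.1 forces $q\ge5/2$ in Theorem 6.2, but the best value of $q$ is unknown. In particular, our results do not predict the exponent fitted in [1] at a fixed discretization.
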